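# Sharp Bayesian MISE rates of Pólya urn based density estimators: minimax optimality and choice of prior parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Mukhopadhyay and Bhattacharya (2012) bounded the Bayesian mean integrated squared error (MISE) of two Pólya urn based density estimators when the true density is a truncated normal mixture with unknown scale. We determine the optimal rate for this problem, $\log n/(n\log\log n)$, and show that both estimators attain it when the likelihood uses the same kernel as the estimator. Some change of likelihood is needed, since with the original one the first estimator can converge to a wrong density. We find the exact range of precision parameters for which the first estimator is minimax, and, up to logarithms, the number of components needed by the second. For known scale we obtain the order of the MISE at each true density. We also prove that the ordinary Dirichlet process location mixture of normals with known scale attains the minimax Hellinger rate over compactly supported mixing distributions. The main tool is a two-sided estimate of the Dirichlet process probability of a small ball.

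## 1. Introduction

Dirichlet process mixtures have been used for density estimation since Ferguson (1983) and Lo (1984). When the true density is itself a normal mixture, they are known to converge at the parametric rate up to a power of $\log n$. This paper identifies the correct logarithmic factor.

### 1.1 Two models based on the Dirichlet process

Let $K_s(y\mid\theta)$ be the $N(\theta,s^2)$ density truncated to $[-a,a]$ and renormalized. Put $f_{F,s}=\int K_s(\cdot\mid\theta)\,dF(\theta)$. Let $\hat k_n$ be an estimate of the scale, held fixed when the posterior is computed. In both models $F\sim DP(\alpha_nG_0)$, and given $F$ the $\theta_i$ are iid from $F$.

#### 1.1.1 The EW model

Following Escobar and West (1995), let $Y_i\sim K_{\hat k_n}(\cdot\mid\theta_i)$ independently, and consider
$$\hat f_{EW}=\frac{\alpha_n}{\alpha_n+n}f_{G_0,\hat k_n}+\frac1{\alpha_n+n}\sum_{i=1}^nK_{\hat k_n}(\cdot\mid\theta_i).$$

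#### 1.1.2 The SB model

Following Bhattacharya (2008), let the observations be iid from
$$\hat f_{SB}=\frac1{M_n}\sum_{i=1}^{M_n}K_{\hat k_n}(\cdot\mid\theta_i),$$
which also serves as the estimator.

### 1.2 Earlier work

Mukhopadhyay and Bhattacharya (2012), henceforth MB, study these estimators with scale $\sigma+\hat k_n$. They compute the posterior from the kernel $N(\theta,\sigma^2)$, under a prior that sends $\sigma$ to zero. Their Theorem 6.1 states
$$E_0^n[MISE(EW)]=O\Big(\big(\tfrac{\alpha_n}{\alpha_n+n}\big)^2+B_n+\epsilon_n^*+\sigma_n^2+E_0^n(\hat k_n-k)^2\Big),\tag{1}$$
where $B_n,\epsilon_n^*,\sigma_n$ are controlled by the prior of $\sigma$. Their Theorem 6.4 is the analogue for SB. They give no rate for $\hat k_n$ and no lower bound.

For untruncated normal mixtures with compactly supported mixing distribution, the best posterior bound known to us is $(\log n)^2/n$ in squared Hellinger distance (Ghosal and van der Vaart 2001; see also Walker, Lijoi and Prünster 2007). The minimax rate for that class is $\log n/(n\log\log n)$. The lower bound is due to Polyanskiy and Wu (2021, Theorem 20) and the upper bound to Chen and Wu (2026, Theorem 18).

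For finitely supported mixing distributions, Zhang and Volgushev (2026) prove a parametric rate for maximum likelihood, and Ascolani (2026) proves nearly parametric rates for the Dirichlet process posterior. Donnet et al. (2018) treat posteriors with estimated hyperparameters.

## 2. Overview of the contributions

Write $m_n=\log n/\log\log n$. Section 4 shows that both models attain the rate $m_n/n$ when the scale is unknown. Section 5 proves that this rate is optimal and derives the choices of $\alpha_n$ and $M_n$. Section 6 gives a counterexample to (1), which is our reason for changing the likelihood. Section 7 treats the untruncated kernel with known scale and improves $(\log n)^2/n$ to the minimax rate.

The proofs compare the prior masses of concentric balls, as in Theorem 2.4 of Ghosal, Ghosh and van der Vaart (2000). The new step is to carry out this comparison for the Dirichlet process, uniformly in the centre of the balls.

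Two other ideas come from earlier work. Our use of Hankel determinants was suggested by the link between Dirichlet processes and random Jacobi matrices (Nakano, Trinh and Trinh 2026). Control of high moments by low ones appears in Wu and Yang (2020) and Zhang and Volgushev (2026).

Sections of the supplement carry the prefix "S-".

## 3. Bayesian MISE and assumptions

Let $f_0$ be the true density and put $\rho(f)^2=\int(f-f_0)^2f_0$. As in MB, the Bayesian MISE of a random density $\hat f$ is the posterior expectation of $\rho(\hat f)^2$. Expectation over the data is denoted by $E_0^n$. We assume $n\ge16$ and the following.

**(A1)** The data are iid from $f_0=f_{F_0,k}$. Here $F_0$ is supported on $\Theta_0=[-a',a']$ with $a'>a$, and $k\in[\eta,\bar\eta]\subset(0,\infty)$.

**(A2)** $G_0$ is supported on a compact interval $\mathbb S$ whose interior contains $\Theta_0$. Its density is bounded away from zero and infinity on $\mathbb S$. Also $0<\alpha_0\le\alpha_n\le n$.

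**(A3)** $\hat k_n$ is any statistic with values in $[\eta,\bar\eta]$.

Positive constants $c,C$ may change from line to line. They depend only on $a,a',\eta,\bar\eta,G_0,\alpha_0$, and on $\alpha$ whenever $\alpha_n=\alpha$ is declared fixed. We write $\asymp$ for equality up to such constants.

## 4. MISE bounds for the two models

The effect of the scale is measured by
$$b(s)=\min\{\rho(f_{F,s}):F(\Theta_0)=1\}.$$
Taking $F=F_0$ gives $b(s)\le C|s-k|$. The *profile likelihood estimator* of $k$ is the $s$-coordinate of a maximizer of $\prod_if_{F,s}(Y_i)$ over $F(\Theta_0)=1$ and $s\in[\eta,\bar\eta]$.

### 4.1 The main result for the EW model

**Theorem 4.1.** *Under (A1)–(A3),*
$$E_0^n[MISE(EW)]\le C\Big\{\frac{m_n+\alpha_n}{n}+E_0^n\,b(\hat k_n)^2\Big\}.$$
*For the profile likelihood estimator, $E_0^n\,b(\hat k_n)^2\le Cm_n/n$.*

*Proof.* See Section S-3.2.

*Remark 1.* No rate for $\hat k_n-k$ is needed, and the sample is not split.

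### 4.2 The main result for the SB model

**Theorem 4.2.** *Let $\delta_n=\alpha_n(m_n+\alpha_n)\log(nM_n)/M_n$. Under (A1)–(A3),*
$$E_0^n[MISE(SB)]\le C\Big\{\frac{m_n+\alpha_n}{n}+\delta_n^2+E_0^n\,b(\hat k_n)^2\Big\}.$$

*Proof.* See Section S-3.3.

## 5. Comparison between the two models

### 5.1 Lower bounds

**Theorem 5.1.** *Assume (A1), (A2) and $\hat k_n=k$. For large $n$, with suprema over $F_0$ supported on $\Theta_0$:*

*(a) every estimator $\tilde f$, even one that uses $k$, satisfies $\sup E_0^n\rho(\tilde f)^2\ge cm_n/n$;*

*(b) $\sup E_0^n[MISE(EW)]\asymp(m_n+\alpha_n)/n$;*

*(c) $\sup E_0^n[MISE(SB)]\ge c(m_n/n+M_n^{-2})$.*

*Proof.* See Section S-4.1.

### 5.2 Asymptotic choices of the prior parameters

By (b), the EW estimator with known scale is minimax if and only if $\alpha_n=O(m_n)$. The same choice is minimax for unknown scale when the profile likelihood estimator is used.

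For bounded $\alpha_n$, the SB estimator is minimax once $M_n\ge\sqrt{nm_n}\log n$, while (c) requires $M_n\ge c\sqrt{n/m_n}$. We do not close the logarithmic gap between these thresholds. Thus SB matches EW with about $\sqrt n$ latent variables instead of $n$. The choices $\alpha_n=n^\omega$ and $M_n=n^b$ with $0<\omega<b<1/2$, proposed in MB, lose a power of $n$ in the respective models.

### 5.3 The rate at a given true density

For a positive measure $\mu$, let $h_i(\mu)$ be the minimum of $\int P^2d\mu$ over monic polynomials $P$ of degree $i$. Define
$$J_n(F_0)=\min\Big\{i:\ \Big(\frac a{2k^2}\Big)^{2i}\frac{h_i(F_0)}{(2i)!}\le n^{-1/2}\Big\}.$$

**Theorem 5.2.** *Assume (A1), (A2), $\hat k_n=k$ and fixed $\alpha_n=\alpha$. Uniformly in $F_0$ and $n$,*
$$1+nE_0^n[MISE(EW)]\asymp J_n(F_0).$$
*The same holds for SB if $M_n\ge\sqrt n(\log n)^2$.*

*Proof.* See Section S-4.2.

*Remark 2.* If $F_0$ has $l$ atoms then $J_n(F_0)\le l$. The expected MISE is then at most $Cl/n$, whatever the weights and separations. If $F_0$ has infinite support then $J_n(F_0)\to\infty$, and the rate is not parametric.

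## 6. Convergence to a wrong model

**Proposition 6.1.** *Assume (A1), (A2) and $\alpha_n=o(n)$. Compute the EW posterior as in MB, from $Y_i\sim N(\theta_i,\sigma^2)$, with a prior for $\sigma$ on $(0,\sigma_n]$ where $\sigma_n^2\log n\to0$. Use the scale $\sigma+k$ in $\hat f_{EW}$. Then*
$$E_0^n[MISE(EW)]\to\rho(f_1)^2,\qquad f_1=\int K_k(\cdot\mid\theta)f_0(\theta)\,d\theta.$$
*The limit is positive when $F_0$ is the point mass at zero.*

*Proof.* Given the data, $\sigma$ and the other $\theta_j$, the law of $\theta_i$ is proportional to
$$\sigma^{-1}\phi\{(Y_i-\theta)/\sigma\}\Big(\alpha_nG_0+\sum_{j\ne i}\delta_{\theta_j}\Big)(d\theta).$$
This measure has mass at least $c\alpha_n$. So for fixed $r>0$, the posterior probability of $|\theta_i-Y_i|>r$ is at most $Cn\sup_{\sigma\le\sigma_n}\sigma^{-1}\phi(r/\sigma)$, which tends to zero.

The kernel is bounded and Lipschitz. We may therefore replace $\hat f_{EW}$ by $n^{-1}\sum_iK_k(\cdot\mid Y_i)$, which converges to $f_1$. For the point mass, $(\log f_0)''=-k^{-2}$ on $(-a,a)$. The nondegenerate mixture $f_1$ has $(\log f_1)''>-k^{-2}$, so $f_1\ne f_0$. ∎

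*Remark 3.* Take $\sigma$ uniform on $(0,n^{-1/2})$, $\alpha_n=n^\omega$ with $0<\omega<1$, and $\mathbb S\supset[-2a,2a]$. Since $P(\sigma>\sigma_n)=0$, the assumptions of MB hold with $\epsilon_n^*$ arbitrarily small. The right side of (1) then tends to zero, so (1) fails. The proof in MB identifies the limiting density with the data-generating density, and here they differ.

## 7. The untruncated model

**Theorem 7.1.** *Replace $K_k(\cdot\mid\theta)$ by the $N(\theta,k^2)$ density on $\mathbb R$, in both (A1) and the EW model. Assume (A2), $\hat k_n=k$ and fixed $\alpha_n=\alpha$. Uniformly in $F_0$,*
$$E_0^n\int\chi^2(f_{F,k}\,\|\,f_0)\,\Pi(dF\mid Y_1,\dots,Y_n)\le C\,\frac{\log n}{n\log\log n}.$$

*Proof.* See Section S-5.

The divergence $\chi^2$ dominates the squared Hellinger distance, so the posterior attains the minimax Hellinger rate. By Jensen's inequality, the bound also holds for $E_0^n[MISE(EW)]$.

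# Supplementary material

We write $m,\alpha,M$ for $m_n,\alpha_n,M_n$, and $\mu(Q)$ for $\int Q\,d\mu$. A factor $C^{\pm J}$ denotes a number in $[C^{-J},C^J]$.

## S-1. Laplace transforms on an interval

Fix $s\in[\eta,\bar\eta]$ and put $x=y/a$, $t=a\theta/s^2$. Then
$$K_s(y\mid\theta)=\frac{u(x)e^{tx}}{aZ(t)},\qquad u(x)=e^{-a^2x^2/(2s^2)},\qquad Z(t)=\int_{-1}^1u(x)e^{tx}dx.$$
The interval $\mathbb S$ becomes $I=[A_1,A_2]\subset[-A,A]$, for a constant $A\ge1$. Let $\nu_F$ be the image of $F$ on $I$, weighted by $1/Z$.

For a signed measure $\nu$ on $I$, put $\mathcal L\nu(x)=\int e^{tx}\nu(dt)$ and $\|\nu\|=\|\mathcal L\nu\|$. Norms and inner products of functions are those of $L^2(-1,1)$. All our densities lie between positive constants on $[-a,a]$. Hence the $L^2(f_0)$ distance between $f_{F,s}$ and $f_{F',s}$ is of order $\|\nu_F-\nu_{F'}\|$.

Let $L_j$ be the orthonormal Legendre polynomials, $\mathcal P_j$ the polynomials of degree less than $j$, and $\mathsf P_j$ the projection on $\mathcal P_j$. Put $N_j=2^jj!$. For a polynomial $Q$, let $E_Q=\{h:Q(\partial)h=0\}$, where $\partial=d/dx$.

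**Lemma S-1.1.** *Let $Q$ be monic of degree $j$, with zeros $t_1,\dots,t_j\in[-A,A]$. The following hold with constants independent of $j$ and $Q$.*

*(a) $\|h\|\le C\|\mathsf P_jh\|$ for $h\in E_Q$.*

*(b) There is a unique $q_Q\in N_jL_j+\mathcal P_j$ orthogonal to $E_Q$. It satisfies $\|q_Q\|\le CN_j$ and*
$$\psi_Q(t):=\langle q_Q,e^{t\cdot}\rangle=Q(t)\,\omega_Q(t),\qquad c\le\omega_Q\le C\ \text{ on }[-A,A].$$

*(c) $\operatorname{dist}(\mathcal L\nu,E_Q)\le C|\nu|(|Q|)/N_j$, and $\|\nu\|\le C\|\mathsf P_j\mathcal L\nu\|+C|\nu|(|Q|)/N_j$.*

*Proof.* Let $Ug(x)=\int_{-1}^xg$. For $i\ge1$,
$$UL_i=\frac{L_{i+1}}{\sqrt{(2i+1)(2i+3)}}-\frac{L_{i-1}}{\sqrt{(2i-1)(2i+1)}}.$$
So for $g\perp\mathcal P_j$ and $1\le l\le j$, the function $U^lg$ vanishes at $\pm1$, and
$$\|U^lg\|\le2^l\frac{(j-l)!}{j!}\|g\|\le(2e/j)^l\|g\|.\tag{2}$$

Put $T_Q=\prod_i(1+t_iU)$, so that $T_Qg=\prod_i(\partial+t_i)U^jg$. Integration by parts shows that $T_Q$ maps $\mathcal P_j^\perp$ into $E_Q^\perp$. The map is onto, because $T_Q$ is invertible on $L^2$ and both spaces have codimension $j$. For $g\perp\mathcal P_j$,
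$$\|g\|\le\|T_Qg\|\le e^{2A}\|g\|.\tag{3}$$
The upper bound follows from (2). For the lower bound, extend $U^jg$ by zero and use Plancherel's identity, noting that the $t_i$ are real.

(a) Let $\bar t$ be the mean of the $t_i$, and put $\tilde Q(t)=Q(t+\bar t)$ and $\tilde h=e^{-\bar tx}h\in E_{\tilde Q}$. For complex $z$, the inequality $|1+z|\le e^{\Re z+|z|^2/2}$ gives
$$\Big|\prod_i\{1+(t_i-\bar t)z\}\Big|\le e^{A^2j|z|^2/2}.$$
By Cauchy's estimate, the coefficient of $z^l$ has modulus at most $Cj^{l/2}$. The linear coefficient vanishes. So (2) gives $\|T_{\tilde Q}g-g\|\le C\|g\|/j$ on $\mathcal P_j^\perp$.

Take $g=\tilde h-\mathsf P_j\tilde h$. Then $\|g\|^2=\langle g-T_{\tilde Q}g,\tilde h\rangle$, so $\|g\|\le C\|\tilde h\|/j$. Therefore
$$\|\mathsf P_jh\|\,\|\tilde h\|\ge\langle h,\mathsf P_j\tilde h\rangle\ge(e^{-A}-C/j)\|\tilde h\|^2.$$
This proves (a) for large $j$.

For each remaining $j$, a nonzero $h\in E_Q$ has at most $j-1$ real zeros, so it is not orthogonal to $\mathcal P_j$. Compactness of the set of zeros $(t_i)$ and of normalized initial data completes the proof.

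(b) By (a), $\mathsf P_j:E_Q\to\mathcal P_j$ is bijective. This gives existence and uniqueness. Write $q_Q=N_jL_j+p$ and choose $h\in E_Q$ with $\mathsf P_jh=p$. Then $\|p\|^2=-N_j\langle L_j,h\rangle\le CN_j\|p\|$, so $\|q_Q\|\asymp N_j$.

Let $e_t(x)$ be the divided difference of $\tau\mapsto e^{\tau x}$ at $t_1,\dots,t_j,t$. Then
$$e^{t\cdot}-Q(t)e_t\in E_Q,\qquad Q(\partial)e_t=e^{t\cdot}.\tag{4}$$
Thus $\omega_Q(t)=\langle q_Q,e_t\rangle$.

Let $\tilde e$ satisfy $\partial^j\tilde e=e^{t\cdot}$. Integration by parts gives $\langle T_Qg,e_t\rangle=\langle g,\tilde e\rangle$ for $g\perp\mathcal P_j$. By (3),
$$\operatorname{dist}(e_t,E_Q)\asymp\operatorname{dist}(\tilde e,\mathcal P_j)\asymp1/N_j.\tag{5}$$
In the last step the upper bound comes from interpolation at Chebyshev nodes. The lower bound comes from Rodrigues' formula:
$$N_j\langle\tilde e,L_j\rangle=\sqrt{j+1/2}\int_{-1}^1e^{tx}(1-x^2)^jdx\ge c.$$

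Now apply (a) in degree $j+1$. It shows that the projection of $q_Q$ on $E_Q+\mathbb Re_t$ has norm of order $\|q_Q\|$. This norm equals $|\omega_Q(t)|/\operatorname{dist}(e_t,E_Q)$, so $|\omega_Q(t)|\asymp1$. The sign is positive, by continuity from the case $t_1=\dots=t_j=t=0$.

(c) Integrate (4) against $\nu$, and use (5) and (a). ∎

We record three consequences. Let $\mathcal Q_j$ consist of the polynomials $\pm\prod_{i\le j}(t-t_i)$, with $t_i\in I$, that are nonnegative on $I$. Put $\psi_{-Q}=-\psi_Q$ and $\psi_j(t)=\langle L_j,e^{t\cdot}\rangle$.

*Comparison.* For positive measures $\mu,\mu'$ and $Q\in\mathcal Q_j$, part (b) gives
$$\mu(Q)\le C\mu'(Q)+CN_j\|\mathsf P_{j+1}\mathcal L(\mu-\mu')\|.\tag{6}$$

*Quadrature.* By (a), a nonzero combination of $\psi_0,\dots,\psi_j$ has at most $j$ zeros in $I$, counting multiplicity. So these functions form a Chebyshev system.

A nonnegative combination with fewer than $j$ zeros is not extreme in the cone of nonnegative combinations. Indeed, it can be perturbed in both directions by an independent combination vanishing to at least the same orders. The cone is therefore generated by $\{\psi_Q:Q\in\mathcal Q_j\}$. Likewise, $\mathcal Q_j$ generates the cone of polynomials of degree at most $j$ that are nonnegative on $I$.

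Put $v(\mu)=(\mu(\psi_j))_{j<2J}$, and regard a vector $\mathbf x\in\mathbb R^{2J}$ as a linear functional on the span of these $\psi_j$. If $\mathbf x(\psi_Q)>0$ for all $Q\in\mathcal Q_{2J-1}$, then $\mathbf x$ is interior to the moment cone. It then equals $v(\mu_{\mathbf x})$ for a unique measure $\mu_{\mathbf x}$ with $J$ atoms, all interior to $I$. This is the lower principal representation (Karlin and Studden 1966, Chapter II).

*Jacobian.* The map $v$ is injective on measures $\mu=\sum_{i\le J}w_i\delta_{t_i}$ with $t_1<\dots<t_J$. With $\Delta=\prod_{i<l}(t_l-t_i)$ and $N=\prod_{j<2J}N_j$, its Jacobian has modulus
$$C^{\pm J}N^{-1}\Delta^4\prod_iw_i.\tag{7}$$
To see this, fix the point at which the Jacobian is evaluated. Replace $\psi_j$ by $\psi_Q/N_j$, where $Q$ vanishes at the first $j$ entries of $(t_1,t_1,t_2,t_2,\dots)$. This change is unitriangular and makes the Jacobian matrix triangular. Part (b) evaluates the diagonal.

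The statements on quadrature and the Jacobian also hold for ordinary moments, with $\psi_Q=Q$ and $N=1$.

## S-2. Prior probabilities of small balls

Let $F\sim DP(\alpha G_0)$, let $S\sim\text{Gamma}(\alpha,1)$ be independent of $F$, and put $\xi=S\nu_F$. The weights and locations $(w,t)$ of the atoms of $\xi$ form a Poisson process with intensity
$$\alpha w^{-1}e^{-wZ(t)}g_0(t)\,dw\,dt,$$
where $g_0\asymp1$ is the density of $G_0$ in the variable $t$. For $R\ge1$, the density of $S/R$ is at most $R^\alpha$ times that of $S$. So for every measurable set $\mathcal D$ of measures,
$$P(\xi\in R\mathcal D)\le R^\alpha P(\xi\in\mathcal D).\tag{8}$$

Write $H_J(\mu)=\det(\mu(t^{i+l}))_{0\le i,l<J}=\prod_{i<J}h_i(\mu)$. For a measure with $J$ atoms this equals $\Delta^2\prod w_i$.

**Lemma S-2.1.** *Let $v$ and $N$ be as in (7), or their versions for ordinary moments.*

*(a) Let $\mathcal D$ be closed under removal of atoms, let $\mathcal A\subset\mathbb R^{2J}$ be Borel, and let $H_J(\nu_*)>0$. Consider the event that $\xi\in\mathcal D$, $v(\xi)\in\mathcal A$, and $c\,\nu_*(P^2)\le\xi(P^2)\le C\nu_*(P^2)$ for all polynomials $P$ of degree less than $J$. Its probability is at most*
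$$C^{J+\alpha}\alpha^JN\operatorname{vol}(\mathcal A)\,H_J(\nu_*)^{-2}P(\xi\in\mathcal D).$$

*(b) Let $\mathcal B,\mathcal D$ be sets of measures. For $\zeta\in\mathcal D$, consider the $J$-atomic $\mu$ with $\mu(I)\le C$, $\mu+\zeta\in\mathcal B$ and $H_J(\mu+\zeta)\le\bar H$. Suppose that, for each such $\zeta$, their images under $v$ fill a set of volume at least $V_0$. Then*
$$P(\xi\in\mathcal B)\ge C^{-J}\alpha^JNV_0\bar H^{-2}P(\xi\in\mathcal D).$$

*Proof.* Let $\mu$ run over the submeasures of $\xi$ consisting of $J$ of its atoms. By the Cauchy–Binet formula, $\pi(\mu)=H_J(\mu)/H_J(\xi)$ is a probability distribution on them. The multivariate Mecke formula (Last and Penrose 2017, Theorem 4.4) and (7) give, for $G\ge0$,
$$E\sum_\mu G(\mu,\xi-\mu)=C^{\pm J}\alpha^JN\,E\int G(\mu_{\mathbf x},\xi)\frac{e^{-\mu_{\mathbf x}(Z)}}{H_J(\mu_{\mathbf x})^2}\,d\mathbf x.\tag{9}$$
Part (b) follows by applying (9) to $1\{\xi\in\mathcal B\}\sum_\mu\pi(\mu)^2$, which is at most $1\{\xi\in\mathcal B\}$.

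For (a), put $\lambda_\nu(t)=\max_{\deg P<J}P(t)^2/\nu(P^2)$. By the matrix determinant lemma, $\pi$ selects the atom $(w,t)$ with probability $p=w\lambda_\xi(t)$. On the event considered, $\lambda_\xi\asymp\lambda_{\nu_*}$ and $H_J(\xi)\ge c^JH_J(\nu_*)$. Since $p\le1$, every atom has $w\lambda_{\nu_*}(t)\le C_1$ for a constant $C_1$.

The binary entropy of $p$ is at most $2\sqrt p$. The entropy of $\pi$ is at least $-\log\max\pi$. By subadditivity of entropy, some $\mu$ therefore has $\pi(\mu)\ge\exp(-2\sum\sqrt p)$, the sum running over all atoms. Enlarging $C_1$, we obtain
$$H_J(\mu)\ge c^JH_J(\nu_*)e^{-V(\xi-\mu)},$$
where
$$V(\zeta)=C_1\sum_{(w,t)\in\zeta}\sqrt{w\lambda_{\nu_*}(t)}\;1\{w\lambda_{\nu_*}(t)\le C_1\}.$$
Also $\xi-\mu\in\mathcal D$. Counting such $\mu$ by (9) bounds the probability by
$$C^J\alpha^JN\operatorname{vol}(\mathcal A)H_J(\nu_*)^{-2}E\big[e^{2V(\xi)}1\{\xi\in\mathcal D\}\big].$$

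The Harris inequality states that an increasing and a decreasing square-integrable function of a Poisson process are negatively correlated (Last and Penrose 2017, Theorem 20.4). So the last expectation is at most $P(\xi\in\mathcal D)Ee^{2V(\xi)}$. Finally, $dw/w$ is scale invariant, so
$$\log Ee^{2V(\xi)}\le\alpha\int_0^{C_1}(e^{2C_1\sqrt w}-1)\frac{dw}w\le C\alpha.$$
The same computation gives square integrability. ∎

Now let $\nu_*=\nu_{F_*}$, where $F_*$ is supported on $\Theta_0$. Write $h_i=h_i(\nu_*)$ and define
$$d_i=h_i/N_{2i},\qquad J(\varepsilon)=\min\{i\ge0:d_i\le\varepsilon\},$$
$$\mathcal D_\varepsilon=\{\mu\ge0:\ \mu(Q)\le\nu_*(Q)+\varepsilon N_j\text{ for all }j\text{ and }Q\in\mathcal Q_j\},$$
$$\Psi(\varepsilon)=P(\xi\in\mathcal D_\varepsilon)\prod_{i<J(\varepsilon)}\frac{\alpha\varepsilon^2}{d_i^2}.$$

A polynomial attaining $h_i$ can be taken with all zeros in $I$, by projecting its zeros onto $I$. Since $h_{i+1}\le A^2h_i$, we have $d_{i+l}\le d_i(A/2)^{2l}/(2l)!$. Hence, for $R\ge1$,
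$$J(n^{-1/2})\le Cm,\qquad J(\varepsilon/R)\le J(\varepsilon)+C\log(2R).\tag{10}$$

Each $Q\in\mathcal Q_j$ is the square of a monic polynomial, multiplied by neither, one or both of $t-A_1$ and $A_2-t$. These factors are at least $c$ on the support of $\nu_*$. So for $J\ge1$,
$$\nu_*(Q)\ge c\,h_{J-1}\qquad(Q\in\mathcal Q_{2J-2}\cup\mathcal Q_{2J-1}).\tag{11}$$

**Proposition S-2.2.** *For all $\varepsilon>0$, with $J=J(\varepsilon)$,*
$$P(\|\xi-\nu_*\|\le c\varepsilon)\le C^{J+\alpha}\Psi(\varepsilon),\qquad P(\|\xi-\nu_*\|\le C\varepsilon)\ge C^{-J-\alpha}\Psi(\varepsilon).$$

*Proof.* By (6), $\|\xi-\nu_*\|\le\varepsilon$ implies $\xi\in C\mathcal D_\varepsilon$. If $J=0$, then conversely $\xi\in\mathcal D_\varepsilon$ implies $\xi(I)+\nu_*(I)\le3\varepsilon$. With (8) this settles the case $J=0$.

Let $J\ge1$, so that $h_{J-1}>\varepsilon N_{2J-2}$. Since $N_{2i+1}\asymp(i+1)N_{2i}$,
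$$\alpha^JN\frac{\varepsilon^{2J}}{J!}H_J(\nu_*)^{-2}=C^{\pm J}\prod_{i<J}\frac{\alpha\varepsilon^2}{d_i^2}.\tag{12}$$

*Upper bound.* Suppose $\|\xi-\nu_*\|\le c\varepsilon$ with $c$ small. By (6) and (11), $\xi(Q)\asymp\nu_*(Q)$ on $\mathcal Q_{2J-2}$, and hence on the cone that this set generates. Apply Lemma S-2.1(a) with $\mathcal D=C\mathcal D_\varepsilon$ and with $\mathcal A$ a ball of radius $\varepsilon$. Its volume is $C^{\pm J}\varepsilon^{2J}/J!$. Now use (8) and (12).

*Lower bound.* Let $\gamma$ be a small constant and fix $\zeta\in\gamma\mathcal D_\varepsilon$. Consider
$$\mathbf x=v(\nu_*-\zeta)+(z,z'),\qquad z\in\mathbb R^{2J-1},\quad|z|\le\gamma\varepsilon,\quad z'\in\mathbb R.$$

We first show that many such vectors have a representation $\mu_{\mathbf x}$. By (11) and Lemma S-1.1(b), $\mathbf x(\psi_Q)\ge\nu_*(\psi_Q)/2$ for $Q\in\mathcal Q_{2J-2}$. The same then holds for every nonnegative combination of $\psi_0,\dots,\psi_{2J-2}$.

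For $Q\in\mathcal Q_{2J-1}$ with leading coefficient $\pm1$, write $\mathbf x(\psi_Q)/N_{2J-1}=y_Q\pm z'$. Here $y_Q$ does not depend on $z'$, and $y_Q\ge-C\varepsilon$. If $Q_+,Q_-$ have opposite leading coefficients, then $\psi_{Q_+}+\psi_{Q_-}$ is a nonnegative combination of $\psi_0,\dots,\psi_{2J-2}$. By (11),
$$y_{Q_+}+y_{Q_-}\ge c\,h_{J-1}/N_{2J-1}\ge c\varepsilon/J.$$

So $\mu_{\mathbf x}$ exists for $z'\in(-\inf y_{Q_+},\inf y_{Q_-})$. This interval has length at least $c\varepsilon/J$, left endpoint at most $C\varepsilon$, and right endpoint at least $-C\varepsilon$. After enlarging $C$, the admissible vectors with $|z'|\le C\varepsilon$ fill a volume of at least $c^J\varepsilon^{2J}/J!$.

For such a vector put $\nu=\mu_{\mathbf x}+\zeta-\nu_*$, so that $|v(\nu)|\le C\varepsilon$. By (6) and (11), $(\mu_{\mathbf x}+\zeta)(Q)\le C\nu_*(Q)$ on $\mathcal Q_{2J-2}$. Hence $\mu_{\mathbf x}(I)\le C$ and $H_J(\mu_{\mathbf x}+\zeta)\le C^JH_J(\nu_*)$.

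It remains to bound $\|\nu\|$. Let $Q_0\in\mathcal Q_{2J}$ be a square attaining $h_J\le\varepsilon N_{2J}$. Let $Q_1\in\mathcal Q_{2J}$ have double zeros at the atoms of $\mu_{\mathbf x}$. The polynomial $q_{Q_1}-q_{Q_0}$ lies in $\mathcal P_{2J}$ and has norm at most $CN_{2J}$. Therefore
$$\nu(\psi_{Q_1})\ge\nu(\psi_{Q_0})-C\varepsilon N_{2J}\ge-C\varepsilon N_{2J}.$$
On the other hand,
$$\nu(\psi_{Q_1})=(\zeta-\nu_*)(\psi_{Q_1})\le C\gamma\{\nu_*(Q_1)+\varepsilon N_{2J}\}-c\,\nu_*(Q_1).$$
For small $\gamma$ these inequalities give $\nu_*(Q_1)\le C\varepsilon N_{2J}$, and then $|\nu|(Q_1)\le C\varepsilon N_{2J}$. Lemma S-1.1(c) yields $\|\nu\|\le C\varepsilon$. Lemma S-2.1(b), (8) and (12) finish the proof. ∎

Let $\beta(r)$ be the prior probability that $f_{F,s}$ is within $L^2(f_0)$ distance $r$ of $f_{F_*,s}$. Since $S-1=\langle u,\mathcal L(\xi-\nu_*)\rangle$, we have
$$\|\xi-\nu_*\|\asymp|S-1|+\|\nu_F-\nu_*\|.$$
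Independence of $S$ and $F$ gives, with $J=J(r/C)$,
$$C^{-J-\alpha}\Psi(r/C)\le P(|S-1|\le r)\,\beta(r)\le C^{J+\alpha}\Psi(Cr).\tag{13}$$

For $R\ge1$ we have $\mathcal D_\varepsilon\subset\mathcal D_{R\varepsilon}\subset R\mathcal D_\varepsilon$. Also $\varepsilon<d_i\le CR\varepsilon$ when $J(R\varepsilon)\le i<J(\varepsilon)$. So (8) gives
$$R^{2J(R\varepsilon)}(1+\alpha)^{-J(\varepsilon)}\Psi(\varepsilon)\le\Psi(R\varepsilon)\le R^\alpha(CR^2)^{J(\varepsilon)}\Psi(\varepsilon).\tag{14}$$
Combining (10), (13) and (14) yields the doubling inequality
$$\beta(Rr)\le(CR)^{C\{J(n^{-1/2})+\alpha\}}\beta(r),\qquad r\ge n^{-1/2},\ R\ge1.\tag{15}$$
Since $\beta(C)=1$, it follows that $\beta(n^{-1/2})\ge e^{-C(m+\alpha)\log n}$.

## S-3. Proofs of the results of Section 4

### S-3.1 The likelihood

Put $\ell_n(f)=\sum_i\log(f/f_0)(Y_i)$.

**Lemma S-3.1.** *There are an event $\Omega_n$ with $P(\Omega_n^c)\le C/n$, and a random variable $W\ge n^{-1/2}$ with $EW^2\le Cm/n$, such that on $\Omega_n$*
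$$-Cn\{\rho(f)^2+W^2\}\le\ell_n(f)\le-cn\rho(f)^2+CnW^2\tag{16}$$
*for all $f=f_{F,s}$ with $F(\mathbb S)=1$ and $s\in[\eta,\bar\eta]$. If only $s=k$ is considered, one can take $EW^2\le C(J+1)/n$, where $J=J(n^{-1/2})$ is computed at $\nu_*=\nu_{F_0}$.*

*Proof.* Put $r=f/f_0-1$. Its values lie in a fixed compact subset of $(-1,\infty)$, so $r-Cr^2\le\log(1+r)\le r-cr^2$. Let $P_n$ be the empirical measure and $P_0$ the true distribution.

The kernels extend to entire functions bounded by $Ce^{C|y|^2}$. Their Taylor coefficients are therefore at most $C(C/j)^{j/2}$. So $r$ is uniformly within $C/n$ of the space $\{p/f_0:\deg p<D\}$, where $D=\lceil Cm\rceil$.

Let $(e_i)$ be an $L^2(P_0)$-orthonormal basis of this space. Nikolskii's inequality $\|p\|_\infty\le CD\|p\|_2$ gives $\|e_i\|_\infty\le CD$. Let $\Omega_n$ be the event that $|(P_n-P_0)e_ie_l|\le1/(2D)$ for all $i,l$. By Hoeffding's inequality,
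$$P(\Omega_n^c)\le2D^2e^{-cn/D^6}\le C/n.$$
On $\Omega_n$ we have $c\rho(f)^2-C/n\le P_nr^2\le C\rho(f)^2+C/n$.

Take $W=n^{-1/2}+[\sum_i\{(P_n-P_0)e_i\}^2]^{1/2}$. Since $P_0r=0$,
$$|P_nr|\le C\{\rho(f)+n^{-1/2}\}W.\tag{17}$$
These bounds give (16).

For the last assertion we prove (17) with a different $W$. Let $Q_0\in\mathcal Q_{2J}$ attain $h_J$. Choose an orthonormal basis $(e_i)$ of $L^2(-1,1)$ whose first $2J+l$ members span $E_{t^lQ_0}$, for each $l\ge0$. Put $\nu=\nu_F-\nu_*$. By (6) and Lemma S-1.1(c),
$$|\langle\mathcal L\nu,e_{2J+l+1}\rangle|\le C(\|\nu\|+n^{-1/2})(A/2)^l/l!.$$
Put $X_i=(P_n-P_0)\{(ue_i)(\cdot/a)/f_0\}$, so that $EX_i^2\le C/n$. Take
$$W=n^{-1/2}+\Big(\sum_{i\le2J}X_i^2\Big)^{1/2}+\sum_{l\ge0}\frac{(A/2)^l}{l!}|X_{2J+l+1}|.$$
Almost surely, (17) holds for a countable weakly dense set of $F$. By continuity it holds for all $F$. ∎

### S-3.2 Proof of Theorem 4.1

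Given the $\theta_i$ and the data, $F\sim DP(\alpha G_0+\sum_i\delta_{\theta_i})$. So $f_{F,\hat k_n}(y)$ has conditional mean $\hat f_{EW}(y)$ and conditional variance at most $C/n$. Hence
$$0\le E[\rho(f_{F,\hat k_n})^2\mid Y_1,\dots,Y_n]-MISE(EW)\le C/n.\tag{18}$$

Fix data in $\Omega_n$ and put $s=\hat k_n$. Let $F_*$ attain $b(s)$, and set
$$\varepsilon=2\{b(s)+W+\sqrt{(m+\alpha)/n}\}.$$
The prior mass of $\{\rho\le\varepsilon\}$ is at least $\beta(\varepsilon/2)$. For $R\ge1$, that of $\{\rho\le2R\varepsilon\}$ is at most $\beta(3R\varepsilon)$. By (15) and (16),
$$\Pi(R\varepsilon<\rho\le2R\varepsilon\mid Y_1,\dots,Y_n)\le\exp[n\varepsilon^2\{C\log(CR)-cR^2\}].$$
Summing over $R=1,2,4,\dots$ bounds the posterior mean of $\rho^2$ by $C\varepsilon^2$. The loss is bounded, so $\Omega_n^c$ contributes at most $C/n$. Taking expectations proves the first assertion.

A likelihood maximizer $f$ has $\ell_n(f)\ge0$. On $\Omega_n$, (16) then gives $b(\hat k_n)\le\rho(f)\le CW$. This proves the second assertion. ∎

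### S-3.3 Proof of Theorem 4.2

We couple $F$ with the empirical measure $F_M$ of $M$ draws from the Pólya urn. The construction uses the Feller coupling (Arratia, Barbour and Tavaré 2003). Select each $j\in\{1,\dots,M-1\}$ independently with probability $\alpha/(\alpha+j)$. The gaps that the selected points cut in $[0,M]$ then have the law of the cluster sizes of the urn.

Let $X_1>X_2>\cdots$ be a Poisson process on $(0,M)$ with intensity $\alpha\,dx/x$, and put $X_0=M$. Let $\theta_i^*$ be iid from $G_0$. The stick-breaking representation (Sethuraman 1994) gives
$$F=M^{-1}\sum_i(X_{i-1}-X_i)\delta_{\theta_i^*}\sim DP(\alpha G_0).$$

For $0\le j\le M$ put $x_j=M\prod_{i=j}^{M-1}\{i/(i+\alpha)\}^{1/\alpha}$. Define $q=j$ on $[x_j,x_{j+1})$ and $q(M)=M$. For $j\ge1$, this interval contains a Poisson point with probability $\alpha/(\alpha+j)$, independently over $j$. So we may take
$$F_M=M^{-1}\sum_i\{q(X_{i-1})-q(X_i)\}\delta_{\theta_i^*}.$$

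The inequalities $1/(i+\alpha)\le\alpha^{-1}\log(1+\alpha/i)\le1/i$ give $j-1\le x_j\le j+\alpha$. Hence $|q(x)-x|\le1+\alpha$. Let $T=\#\{i\ge1:X_i>1\}$, which is Poisson with mean $\alpha\log M$. The atoms with $i>T+1$ have total mass at most $(2+\alpha)/M$ under either measure. Therefore
$$\|F-F_M\|_{TV}\le C\alpha(T+1)/M.$$

By Chernoff's bound and the estimate following (15), $T$ exceeds $C(m+\alpha)\log(nM)$ with probability at most $\beta(n^{-1/2})/2$. Define $\beta_M$ as $\beta$, with $F_M$ in place of $F$. Then
$$\tfrac12\beta(r/2)\le\beta_M(r)\le2\beta(2r),\qquad r\ge C(\delta_n+n^{-1/2}).\tag{19}$$
So $\beta_M$ satisfies (15) at these radii. Repeat Section S-3.2 with $C(\delta_n+n^{-1/2})$ added to $\varepsilon$. ∎

## S-4. Proofs of the results of Section 5

Here $s=k$ and $F_*=F_0$. On $\Omega_n\cap\{W\le C\varepsilon\}$, (16) gives
$$\Pi(\rho\le\varepsilon/R\mid Y_1,\dots,Y_n)\le e^{Cn\varepsilon^2}\beta(\varepsilon/R)/\beta(\varepsilon).\tag{20}$$

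### S-4.1 Proof of Theorem 5.1

(a) We use Assouad's lemma, as Kim (2014) did for untruncated mixtures. Let $I_0$ be the image of $\Theta_0$ in $I$. Let $p$ be a polynomial of degree at most $D$, and let $Q$ be monic with zeros at the sign changes of $p$ in $I_0$. Lemma S-1.1(b) gives
$$\int_{I_0}|pQ|\le CN_D\|p\,1_{I_0}dt\|.$$
By Markov's inequality for derivatives, $|p|\ge\sup_{I_0}|p|/2$ on an interval of length $c/D^2$. On half of that interval, every zero of $Q$ is at distance at least $c/D^3$. Hence
$$\sup_{I_0}|p|\le e^{CD\log(2D)}\|p\,1_{I_0}dt\|.$$

Take $D=\lfloor cm\rfloor$, with $c$ so small that this factor is at most $n^{1/4}$. Choose $p_1,\dots,p_D$ of degree at most $D$ with $\int_{I_0}Zp_i=0$, such that the functions $u\mathcal L(p_i1_{I_0}dt)$ are orthonormal. For $\tau\in\{-1,1\}^D$, consider
$$\Big\{\Big(\int_{I_0}Z\Big)^{-1}+\frac\gamma{\sqrt n}\sum_i\tau_ip_i\Big\}1_{I_0}\,dt.$$
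For large $n$ these measures are positive and of the form $\nu_{F_0}$. The squared $L^2$ distance between two of the resulting densities is a constant times $\gamma^2/n$ times the Hamming distance. Neighbouring sample distributions have Kullback–Leibler divergence at most $C\gamma^2$. For a small constant $\gamma$, Assouad's lemma gives risk at least $cD/n$.

By Jensen's inequality, this lower bound also applies to every Bayesian MISE.

(b) The upper bound is Theorem 4.1. By (a), it suffices to prove the lower bound for $\alpha\ge m$. Let $F_0$ be the point mass at zero, so that $J(\varepsilon)=1$ for small $\varepsilon$. Then
$$\{S\le c\varepsilon\}\subset\{\xi\in\mathcal D_\varepsilon\}\subset\{\xi(t^2)\le8\varepsilon\}.$$
The first event has probability at least $(c\varepsilon/\alpha)^\alpha$. By Chernoff's bound, the last has probability at most
$$\exp\Big\{8\alpha-\alpha\int_I\log\Big(1+\frac{\alpha t^2}{\varepsilon Z(t)}\Big)g_0(t)\,dt\Big\}\le(C\varepsilon/\alpha)^\alpha.$$
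Also $P(|S-1|\le r)=C^{\pm\alpha}r\alpha^{-\alpha}$ for $r\le1/2$. So (13) gives $\beta(r)=C^{\pm\alpha}r^{1+\alpha}$ for $r$ at most a constant $r_0$.

Take $\varepsilon=r_0\sqrt{\alpha/n}$. Then (20) holds with probability at least $1/2$. Its right side is at most $C^\alpha R^{-\alpha}$, which is at most $1/2$ for a large constant $R$. By (18), $E_0^n[MISE(EW)]\ge(c\alpha-C)/n$.

(c) Let $F_0$ put mass $1/(2M)$ at $a$ and the rest at zero. Write $t_*=a^2/k^2$, and let $t_1,\dots,t_M$ be the transformed atoms of $\hat f_{SB}$. Suppose that $\rho(\hat f_{SB})\le\gamma/M$.

By (6), $\sum_it_i^2(t_i-t_*)^2\le C\gamma$. So the atoms nearer to zero than to $t_*$ satisfy $\sum t_i^2\le C\gamma$, and all others lie within $C\sqrt\gamma$ of $t_*$.

Put $\chi=\psi_{t^2}/Z$, a Lipschitz function of order $t^2$. Lemma S-1.1(b) gives
$$\Big|\sum_i\chi(t_i)-\chi(t_*)/2\Big|\le C\gamma.$$
But the sum is either at most $C\gamma$ or at least $\chi(t_*)-C\sqrt\gamma$. For small $\gamma$ this is a contradiction. So $\rho(\hat f_{SB})>\gamma/M$ for every configuration of atoms. ∎

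### S-4.2 Proof of Theorem 5.2

Put $J=J(n^{-1/2})$. By (10) and $Z\asymp1$, we have $|J-J_n(F_0)|\le C$. For the upper bound, repeat Section S-3.2 with $\varepsilon=C\{W+\sqrt{(J+1)/n}\}$, using the last assertion of Lemma S-3.1.

For the lower bound we may assume that $J$ exceeds a large constant. Take $\varepsilon=\sqrt{J/n}$, so that (20) holds with probability at least $1/2$. For any fixed $R$ and large $J$, we have $J(\varepsilon/(CR))\le J$, and (10) gives $J(\varepsilon/C)\ge J/2$. Also
$$P(|S-1|\le\varepsilon)\le CR\,P(|S-1|\le\varepsilon/R).$$
By (13) and the left side of (14), the right side of (20) is at most $C^JR^{1-J}$ once $R\ge C$. This is at most $1/2$ for a large constant $R$. Now (18) gives $nE_0^n[MISE(EW)]\ge cJ-C$.

For SB we have $\delta_n\le Cn^{-1/2}$, so (19) transfers both arguments. ∎

## S-5. Proof of Theorem 7.1

Rescale so that $k=1$. We may assume that $n$ is large. In this section $t=\theta$, $I=\mathbb S$, $Z=1$, $\xi=SF$ and $\nu_*=F_0$. We use ordinary moments and redefine
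$$\|\nu\|^2=\int(\phi*\nu)^2/f_0,\qquad N_j=\sqrt{j!}.$$
Thus $\|F-F_0\|^2=\chi^2(f_{F,1}\|f_0)\le C$. Define $d_i$ and $J(\cdot)$ with these $N_j$. Lemma S-2.1 (with $N=1$), (8) and (11) remain valid.

### S-5.1 Two inequalities

Let $Q$ be monic of degree $j\le Cm$ with zeros in $I$, and let $Q^{[i]}$ be the product of its first $i$ factors. For $\Gamma=e^{C_1\sqrt m}$ with $C_1$ large,
$$|\nu(Q)|\le\Gamma N_j\|\nu\|,\qquad\|\nu\|\le\Gamma\Big\{\sum_{i<j}\frac{|\nu(Q^{[i]})|}{N_i}+\frac{|\nu|(|Q|)}{N_j}\Big\}.\tag{21}$$

To prove this, let $q$ be the polynomial with $q*\phi=Q$. Its Hermite expansion gives, for bounded $t$,
$$(q^2*\phi)(t)=\sum_iQ^{(i)}(t)^2/i!\le j!\sum_i(Cj)^i/(i!)^2\le j!\,e^{C\sqrt j}.$$
The first inequality follows by Cauchy–Schwarz.

Jensen's inequality gives $f_0\ge c\phi(\cdot-t_0)$, where $t_0$ is the mean of $F_0$. Completing the square and using the same estimate gives $\int\phi^{(i)}(y-t)^2f_0(y)^{-1}dy\le Ci!\,e^{C\sqrt i}$ for $t\in I$. Now expand $t\mapsto\phi(y-t)$ by Newton interpolation at the zeros of $Q$. A divided difference of order $i$ is an average of $i$th derivatives divided by $i!$. This yields the second inequality.

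### S-5.2 Doubling

Put $\varepsilon=\sqrt{m/n}$, $B(r)=\{\mu\ge0:\|\mu-F_0\|\le r\}$ and $p(r)=P(\xi\in B(r))$. We show that
$$p(R\varepsilon)\le e^{Cm\log^2(2R)}p(2\varepsilon),\qquad1\le R\le n.\tag{22}$$

Put $\Lambda=R\Gamma^2$, $J=J(\Lambda\varepsilon)$ and $\kappa=\varepsilon N_{2J}$. Let $J'=J+l$, where $l\ge1$ is least with $A^{2l}N_{2J}\le\Lambda^{-3}N_{2J'}$. Since $N_{2J'}/N_{2J}\ge\sqrt{(2l)!}$ and $\Lambda\le n^2$, minimality gives
$$l\le C\log\Lambda,\qquad J'\le Cm,\qquad N_{2J'}/N_{2J}\le\Lambda^C.$$
The constant in $J'\le Cm$ does not depend on $C_1$.

Define $\mathcal D$ as $\mathcal D_{\Lambda\varepsilon}$, using only degrees $j\le2J'$. Let $\mathcal A$ be the set of vectors of the first $2J$ moments of members of $B(\varepsilon)$. When $J=0$, read $\operatorname{vol}(\mathcal A)=H_0=h_{-1}=1$.

*Upper bound.* By (11) and (21), every member of $B(R\varepsilon)$ lies in $\mathcal D$ and is comparable with $F_0$ on $\mathcal Q_{2J-2}$. By convexity, its first $2J$ moments lie in the $R$-fold dilate of $\mathcal A$ about the moments of $F_0$. Lemma S-2.1(a) gives
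$$p(R\varepsilon)\le C^mR^{2J}\operatorname{vol}(\mathcal A)H_J(F_0)^{-2}P(\xi\in\mathcal D).\tag{23}$$

*An interior point.* Let $\nu_2$ be a probability measure with the same first $2J$ moments as $F_0$. Choose each later moment, up to order $2J'$, at the midpoint of its admissible range.

Suppose that the $j$th moment is at distances $r_-,r_+$ from the ends of its range. Then $\min_{\mathcal Q_j}\nu_2(Q)=\min(r_-,r_+)$, and the next range has length $|I|r_-r_+/(r_-+r_+)$ (Dette and Studden 1997, Chapter 1). With (11), this gives $\nu_2(Q)\ge c^lh_{J-1}$ for $Q\in\mathcal Q_j$ and $2J\le j\le2J'$.

Put $\tau=\kappa/(\Lambda h_{J-1})\le1/2$ and $\nu_1=(1-\tau)F_0+\tau\nu_2$. Apply the second inequality of (21) to $\nu_2-F_0$ with $Q=t^2P^2$, where $P$ attains $h_{J-1}$ (take $Q=1$ if $J=0$). Since $(\nu_2+F_0)(Q)\le2A^2h_{J-1}$, we get $\nu_1\in B(\varepsilon)$. Moreover,
$$\nu_1(Q)\ge\tfrac12F_0(Q)+\Lambda^{-C}\kappa\qquad(Q\in\mathcal Q_j,\ 2J\le j\le2J').\tag{24}$$

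*Lower bound.* Let $C_2$ be large and fix $\zeta\in\Lambda^{-C_2}\mathcal D$. For $\mu\in B(\varepsilon)$ put $\bar\mu=(\mu+\nu_1)/2\in B(\varepsilon)$. Let $z=(z_j)_{j<2J'}$ satisfy $z_j=0$ for $j<2J$ and $|z_j|\le\Lambda^{-C_2}\kappa$ otherwise. Let $\mathbf x$ be the vector of the first $2J'$ moments of $\bar\mu-\zeta$, plus $z$. These vectors fill a volume of at least
$$4^{-J}\operatorname{vol}(\mathcal A)(\Lambda^{-C_2}\kappa)^{2l}.$$

Regard $z$ as a functional on polynomials, with $z_{2J'}=0$. Let $Q$ be monic of degree at most $2J'$ with zeros in $I$. Its coefficients of order at least $2J$ are bounded by $\Lambda^C$, so $|z(Q)|\le\Lambda^{C-C_2}\kappa$. For the polynomials in (24), it follows that $\zeta(Q)$ and $|z(Q)|$ are at most $\bar\mu(Q)/4$. Hence $\mathbf x$ has a $J'$-atomic representation $\mu_{\mathbf x}$.

Put $\mu'=\mu_{\mathbf x}+\zeta$, and let $Q_0\in\mathcal Q_{2J}$ be a square attaining $h_J$. By (21), $\bar\mu(Q_0)\le2\Lambda\kappa$, and $h_i(\mu')\le2h_i$ for $i<J$. Testing with $t^{2(i-J)}Q_0$ gives $h_i(\mu')\le\Lambda^C\kappa$ for $J\le i<J'$. So $\mu'(I)\le C$ and
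$$H_{J'}(\mu')\le2^JH_J(F_0)(\Lambda^C\kappa)^l.$$

Let $\nu=\mu'-\bar\mu$, and let $Q_1\in\mathcal Q_{2J'}$ have double zeros at the atoms of $\mu_{\mathbf x}$. By the choice of $l$,
$$\nu(Q_1)=\nu(t^{2l}Q_0)+z(Q_1-t^{2l}Q_0)\ge-3\varepsilon N_{2J'}/\Lambda^2.$$
Also $\nu(Q_1)=(\zeta-\bar\mu)(Q_1)\le-\frac34\bar\mu(Q_1)$. Thus $|\nu|(Q_1)\le5\varepsilon N_{2J'}/\Lambda^2$, and (21) gives
$$\|\nu\|\le\Gamma(2l\Lambda^{C-C_2}+5\Lambda^{-2})\varepsilon\le\varepsilon.$$
So $\mu'\in B(2\varepsilon)$. Lemma S-2.1(b) and (8) give
$$p(2\varepsilon)\ge C^{-m}\Lambda^{-Cl}\operatorname{vol}(\mathcal A)H_J(F_0)^{-2}P(\xi\in\mathcal D).$$
Since $l\log\Lambda\le C\log^2\Lambda\le Cm\log^2(2R)$, comparison with (23) proves (22).

### S-5.3 The posterior

Let $\beta(r)=\Pi(\|F-F_0\|\le r)$. As before, $\|\xi-F_0\|\asymp|S-1|+\|F-F_0\|$. So (22) gives, with $r_0=C\varepsilon$,
$$\beta(Rr_0)\le e^{Cm\log^2(2R)}\beta(r_0),\qquad R\ge1.$$

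We use Theorem 21 of Jia, Polyanskiy and Wu (2023). It states that, for normal mixtures whose mixing distributions lie in a fixed compact set, $\chi^2$ is at most a constant times the squared Hellinger distance.

By (21) with $Q=t^j$ and $j=\lceil Cm\rceil$, all mixtures lie within $1/n$ of a space of dimension $j$. Put $r=Rr_0$. The shell $\{r<\|F-F_0\|\le2r\}$ is therefore covered by $C^m$ closed balls $\mathcal B$ of radius $r/2$ centred in it. Each ball is convex and at Hellinger distance at least $cr$ from $f_0$.

Write $\mathcal I(\mathcal B)=\int_{\mathcal B}e^{\ell_n}d\Pi$, and let $\mathcal I$ be the integral over all $F$. We follow Walker (2004). By convexity, each observation multiplies $\mathcal I(\mathcal B)$ by the likelihood ratio of a member of $\mathcal B$ determined by the earlier observations. Hence
$$E\,\mathcal I(\mathcal B)^{1/2}\le\beta(3r)^{1/2}e^{-cnr^2}.$$
Jensen's inequality and the same comparison of divergences give
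$$E\,\mathcal I^{-1}\le\beta(r_0)^{-1}\sup_{\|F-F_0\|\le r_0}\{1+\chi^2(f_0\|f_{F,1})\}^n\le e^{Cm}/\beta(r_0).$$
A probability is at most its fourth root. By Cauchy–Schwarz, the expected posterior mass of the shell is therefore at most
$$C^m\{\beta(3r)/\beta(r_0)\}^{1/4}e^{Cm-cnr^2}\le\exp[m\{C\log^2(2R)-cR^2\}].$$
Summing over $R=1,2,4,\dots$ proves the theorem. ∎
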